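# Distribution Equivalence of Additive Noise Models with Arbitrary Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Under suitable conditions, an additive noise model (ANM) determines its directed acyclic graph (DAG). When these conditions fail, the set of DAGs that fit the same distribution has been characterized for linear models and for Gaussian models whose mechanisms are sums of univariate functions. We characterize it for arbitrary continuous mechanisms, including interactions, and arbitrary bounded, smooth, positive noise densities, without assuming faithfulness. We construct a partial order from the mechanisms and prove that, for all noise scales outside the zero set of a polynomial, the causal orders admitting an ANM are exactly its linear extensions. No scale is excluded if the mechanisms are Lipschitz or polynomial and the noise avoids two parametric families. This gives a necessary and sufficient condition for identifiability. It also gives an algorithm that finds the partial order on $p$ variables with $p(p-1)$ residual independence tests, which is optimal up to a factor of four. Finally, we show that interactions do create exceptional scales: for every $p\ge4$, some Gaussian ANM fits exactly two DAGs, and these disagree on every pair among $p-1$ of the nodes.

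## 1 Introduction

A structural causal model assigns to each variable an equation in its direct causes and an exogenous noise term (Pearl, 2000). With unrestricted equations, observational data say little about the direction of an edge. The most studied restriction is the additive noise model

$$
X_j=f_j(X_{\mathrm{pa}(j)})+\sigma_j\varepsilon_j,\qquad j=1,\dots,p, \tag{1}
$$

where $\mathrm{pa}(j)$ is the parent set of $j$ in a DAG $\mathcal G_0$, the $\varepsilon_j$ are independent, and the $\sigma_j>0$ are noise scales.

The basic question about (1) is which other DAGs can generate the same distribution. Most of the literature gives sufficient conditions for there to be none. These conditions exclude simple models. A single linear relation between two Gaussian variables can violate them. So does $X_3=X_1X_2+\varepsilon_3$ with independent Gaussian $X_1,X_2,\varepsilon_3$, since each edge is linear and Gaussian once the other parent is fixed. In this paper we determine the full set of DAGs, with no restriction on the form of the mechanisms $f_j$.

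### 1.1 Relevant Work

For two variables, Hoyer et al. (2008a) showed that a reversible ANM must solve a differential equation. Zhang and Hyvärinen (2009) sorted the solutions into five cases, assuming thrice differentiable mechanisms and a nondegeneracy condition. The same functional equation arises in the study of densities whose conditionals are location families (Arnold et al., 1999). Peters et al. (2014) proved identifiability of *restricted* ANMs, in which every edge remains irreversible after suitable conditioning, and showed that the RESIT algorithm recovers such a model by repeatedly removing a sink. Bühlmann et al. (2014) and Rolland et al. (2022) developed estimators for nonlinear Gaussian models. Huang and Zhou (2025) orient the edges of a Markov equivalence class one at a time, using a two-node model conditional on the known parents. The guarantees for these methods concern models that are fully identifiable. Tillman et al. (2009) allow only some of the equations to be irreversible ANMs and search for those equations.

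To our knowledge, the set of all equivalent DAGs has been described in terms of the mechanisms in two settings. The first is linear. Shimizu et al. (2006) treated non-Gaussian noise, Hoyer et al. (2008b) treated arbitrary noise under faithfulness, and Dai et al. (2026) treated non-Gaussian models with latent variables and cycles.

The second setting, which is the closest to ours, is that of Rothenhäusler et al. (2018). They assume Gaussian noise and additive mechanisms $f_j(x)=\sum_i f_{j,i}(x_i)$ with $f_{j,i}\in C^2$, in the true model and in every competitor. They prove that equivalent models are constant rotations of one another and that the possible causal orders are those respecting a fixed set of pairs. Under faithfulness, they also show that the class is represented by one partially directed graph and is connected by covered edge reversals. Mechanisms with interactions, such as neural networks and multivariate polynomials, lie outside both settings. Ni (2026) gives a recent review of the area.

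### 1.2 Contribution of This Work

We allow arbitrary continuous mechanisms and any mixture of Gaussian and non-Gaussian noise with bounded, smooth, positive densities. Competing models may have any measurable mechanisms and any noise. Our main contributions are:

- A partial order whose linear extensions are exactly the possible causal orders, for all scales outside an algebraic hypersurface, and for all scales under mild conditions (Theorem 8);
- A necessary and sufficient condition for $\mathcal G_0$ to be identifiable, together with graphical and interventional descriptions of the class (Corollaries 9–11);
- An algorithm that finds the partial order with the optimal order of independence tests (Theorem 12);
- Gaussian models with interactions whose causal orders are not described by any partial order, and whose DAGs are not connected by edge reversals (Theorem 13).

The proof removes one variable at a time. We borrow from Peters et al. (2014) and Huang and Zhou (2025) the device of isolating one edge as a two-variable model, and from Rothenhäusler et al. (2018) the idea of comparing models through their residual maps. The new difficulty is that, with interactions, the coefficient of a linear edge can depend on other variables. Several such coefficients can then compensate each other exactly. We show that this compensation is one algebraic condition on the noise scales.

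Section 2 sets up the problem, and Section 3 states the characterization. Section 4 derives its consequences for identifiability and learning. Section 5 treats the exceptional scales, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Directed Acyclic Graphs

Let $V=[p]$, numbered so that $1,\dots,p$ is a topological order of $\mathcal G_0$. A set is *ancestral* if it contains the parents of its members. Two DAGs are Markov equivalent if and only if they share their skeleton and v-structures (Verma and Pearl, 1990).

An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$. By Theorem 2 of Chickering (1995), any DAG can be transformed into any Markov equivalent one by reversing the edges on which they differ, once each, so that every edge is covered when it is reversed. All intermediate graphs are Markov equivalent DAGs.

A *linear extension* of a partial order $\preceq$ is a total order that contains it. A *down-set* is a set that contains $i$ whenever it contains some $j\succeq i$.

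### 2.2 Additive Noise Models

The following holds throughout.

**Assumption 1.** Each $f_j$ in (1) is continuous and depends on each of its arguments. Each $\varepsilon_j$ has a bounded, strictly positive, $C^3$ density on $\mathbb R$.

We write $\Gamma$ for the set of nodes with Gaussian noise and take $\varepsilon_j\sim N(0,1)$ for $j\in\Gamma$. The *residual map* $F:\mathbb R^p\to\mathbb R^p$ is given by $F_j(x)=x_j-f_j(x_{\mathrm{pa}(j)})$, so that $F_j(X)=\sigma_j\varepsilon_j$.

**Definition 1.** A density is *log-gamma* or *log-beta-prime* if its logarithm equals, respectively,

$$
c_0+bt-ce^{\lambda t}\qquad\text{or}\qquad c_0+bt-c\log\cosh\{\lambda(t-t_0)/2\},
$$

with $c>0$ and $\lambda\ne0$. We call these densities *special*, and call $|\lambda|$ the *rate*. A function is *tame* if it is the sum of a uniformly continuous function, a polynomial, and continuous functions of single coordinates.

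The Gumbel and logistic densities are special, while Gaussian and Student densities are not. Multiplying a special variable by $\sigma$ divides its rate by $\sigma$. Tame functions form a vector space, which contains all additive mechanisms and all feedforward networks with Lipschitz activations.

### 2.3 Distribution Equivalence Class

Let $P$ be the law of $X$. A DAG $\mathcal G$ *supports* $P$ if there are measurable functions $g_j$ such that the residuals $X_j-g_j(X_{\mathrm{pa}_{\mathcal G}(j)})$ are mutually independent. The *distribution equivalence class* $\mathcal D(P)$ consists of the supporting DAGs that have no supporting proper subgraph. We call $\mathcal G_0$ *identifiable* if $\mathcal D(P)=\{\mathcal G_0\}$.

**Definition 2.** A node $k\in A\subseteq V$ is *removable from $A$* if $X_k-g(X_{A\setminus k})$ is independent of $X_{A\setminus k}$ for some measurable $g$. An order of $V$ is *valid* if every node is removable from the set consisting of itself and its predecessors.

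The valid orders are exactly the topological orders of supporting DAGs. The function $g$ is almost surely unique up to an additive constant. Since $P$ has a positive density, there is a smallest set of coordinates on which $g$ depends. For a valid order $\pi$, these sets are the parent sets of a supporting DAG $\mathcal G^\pi$, which is contained in every supporting DAG with topological order $\pi$. Hence

$$
\mathcal D(P)=\{\mathcal G^\pi:\pi\text{ is valid}\},
$$

and $\mathcal G^\pi=\mathcal G_0$ exactly when $\pi$ is a topological order of $\mathcal G_0$. It therefore suffices to find the valid orders.

## 3 Characterization of the Equivalence Class

### 3.1 Closed Sets

The variables in an ancestral set are determined by their own noise terms. We relax this property by allowing Gaussian noise terms to be combined linearly. For $A\subseteq V$, let

$$
U(A)=\Big\{u\in\mathbb R^\Gamma:\ \sum_{j\in\Gamma}u_jF_j(x)\text{ depends only on }x_A\Big\}.
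$$

**Definition 3.** A set $A$ is *closed* if $\mathrm{pa}(j)\subseteq A$ for all $j\in A\setminus\Gamma$, and $\dim U(A)=|A\cap\Gamma|$. We write $i\preceq j$ if every closed set containing $j$ contains $i$.

This definition involves only the mechanisms and the set $\Gamma$. It does not involve the scales.

**Lemma 4.** *The relation $\preceq$ is a partial order, and the closed sets are exactly its down-sets. Every ancestral set is closed.*

For differentiable mechanisms there is an explicit formula. Let $J(x)$ be the Jacobian of $F$, and let $\mathcal E$ consist of the identity matrix and the projections $e_le_l^\top$ for $l\notin\Gamma$.

**Proposition 5.** *If the mechanisms are $C^1$, then $\preceq$ is the transitive closure of*

$$
\big\{(i,j):\ [J(x)^{-1}EJ(x')]_{ji}\ne0\ \text{ for some }x,x'\in\mathbb R^p,\ E\in\mathcal E\big\}.
$$

As an illustration, let all noise be Gaussian and take

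$$
f_1=f_2=0,\qquad f_3=x_1x_2,\qquad f_4=x_1+x_3-x_1x_2.
$$

Then $F_1+F_3+F_4=x_4$, so $\{4\}$ is closed although $f_4$ is a nonlinear function of three parents. The only strict relations are $1\prec3$ and $2\prec3$. If $\varepsilon_3$ is non-Gaussian instead, then $F_3$ cannot be combined with the other residuals, and $\preceq$ is the ancestral order of $\mathcal G_0$.

### 3.2 Key Idea: Sequential Removal of Nodes

To check an order, we test whether its last node is removable, integrate that node out, and repeat. The resulting marginal need not be an ANM. We therefore use a larger class, in which Gaussian nodes may have input-dependent variances.

**Definition 6.** A *triangular model* on $A\subseteq V$ is a density $q(x_A)=\prod_{j\in A}q_j(x_j\mid x_{A\cap[j-1]})$ of the following form. For $j\notin\Gamma$, the factor $q_j$ is the density of $h_j+\sigma_j\varepsilon_j$. For $j\in\Gamma$, it is the $N(h_j,s_j^2)$ density. Here $h_j$ and $s_j$ are continuous functions of $x_{A\cap[j-1]}$, and $\inf s_j>0$. A node $j>k$ is a *child* of $k$ in this model if $q_j$ depends on $x_k$.

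**Theorem 7.** *Let $X_A$ follow a triangular model and let $k\in A$. Suppose the last child of $k$, if there is one, does not have special noise. Then $k$ is removable from $A$ if and only if one of the following holds.*

1. *$k\notin\Gamma$ and $k$ has no children.*
2. *$k$ and all its children are in $\Gamma$; each child has $h_j=a_jx_k+r_j$, where the functions $a_j,r_j,s_j$ do not depend on $x_k$; and the function*
$$
\tau=\frac1{s_k^2}+\sum_{j\text{ child of }k}\frac{a_j^2}{s_j^2} \tag{2}
$$
*is constant.*

*In either case, $X_{A\setminus k}$ again follows a triangular model.*

The new model is given explicitly in (10). If no noise is special, repeated use of Theorem 7 thus decides the validity of every order, at every scale. The theorem also shows where interactions matter: the sum (2) can be constant although its terms are not.

### 3.3 Main Result

Outside a small set of scales, the recursion reduces to the partial order of Section 3.1.

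**Theorem 8.** *Fix the mechanisms and the laws of the $\varepsilon_j$. There is a nonzero polynomial $\Delta$ such that the following hold for every $\sigma\in(0,\infty)^p$ with $\Delta(\sigma)\ne0$.*

*(a) A node is removable from a closed set $A$ if and only if it is $\preceq$-maximal in $A$.*

*(b) The valid orders are exactly the linear extensions of $\preceq$.*

*(c) In every valid order, up to an additive constant, the residual of $k\notin\Gamma$ is $F_k(X)$, and the residual of $k\in\Gamma$ is a linear combination of $\{F_j(X):j\in\Gamma\}$ with constant coefficients.*

*If all mechanisms are tame and no noise is special, one can take $\Delta\equiv1$.*

We call the model *regular* if $\Delta(\sigma)\neq0$. Every choice of mechanisms and noise shapes is regular at almost every scale. In particular, no genericity of the mechanisms is needed, and cancellations like the one in Section 3.1 are allowed.

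By (c), the mechanisms of an equivalent model are affine combinations of the original mechanisms and the coordinates. They are therefore additive, polynomial or Lipschitz whenever the original ones are. For additive mechanisms and Gaussian noise, (b) and (c) recover the ordering and functional characterizations of Rothenhäusler et al. (2018). They further show that non-additive or non-Gaussian competitors add nothing to that class.

## 4 Identifiability and Learning

### 4.1 Identifiable Graphs, Edges and Effects

Identifiability can be read off the equations of the true model, one edge at a time.

**Corollary 9.** *In a regular model, $\mathcal G_0$ fails to be identifiable if and only if it has an edge $i\to j$ such that*

1. *there is no other directed path from $i$ to $j$;*
2. *$\varepsilon_i$ and $\varepsilon_j$ are Gaussian; and*
3. *$f_j(x)-ax_i$ does not depend on $x_i$, for some constant $a$.*

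For example, the model $X_3=X_1X_2+\sigma_3\varepsilon_3$ of the Introduction is identifiable at every scale.

Under faithfulness, the class is obtained by adding orientations to the Markov equivalence class.

**Corollary 10.** *Suppose the model is regular and $P$ is faithful to $\mathcal G_0$. A DAG that is Markov equivalent to $\mathcal G_0$ belongs to $\mathcal D(P)$ if and only if it contains every edge $i\to j$ of $\mathcal G_0$ with $i\prec j$. Every such DAG is reached from $\mathcal G_0$ by covered edge reversals within $\mathcal D(P)$.*

A causal effect may be identifiable even when the graph is not.

**Corollary 11.** *In a regular model, let $A^-=\{j:j\prec i\}$ and $A^+=\{j:j\not\succeq i\}$. All members of $\mathcal D(P)$ give the same distributions under interventions that fix $X_i$ if and only if $X_i$ is independent of $X_{A^+\setminus A^-}$ given $X_{A^-}$.*

### 4.2 Recovering the Partial Order

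A *test* asks whether $k$ is removable from $A$. It consists of one regression and one independence test. The first stage of Algorithm 1 is the ordering phase of RESIT (Peters et al., 2014). The second stage finds which parts of that order are forced.

> **Algorithm 1: Recovery of the partial order**
>
> 1. Set $A\leftarrow V$. For $r=p,\dots,1$, find a node $\pi_r$ that is removable from $A$, and delete it from $A$.
> 2. For $r=1,\dots,p$, set $A_r\leftarrow\{\pi_1,\dots,\pi_r\}$. Then, for $l=r-1,\dots,1$, delete $\pi_l$ from $A_r$ if it is removable from $A_r$.
> 3. Return the relation $\{(i,\pi_r):i\in A_r,\ r\in[p]\}$.

**Theorem 12.** *In a regular model, Algorithm 1 returns $\preceq$ after at most $p(p-1)$ tests. Any deterministic algorithm that recovers $\preceq$ in all regular models from yes-or-no tests needs at least $\lfloor p^2/4\rfloor$ tests in the worst case.*

In particular, greedy removal of sinks never gets stuck in a regular model, whether or not the model is identifiable.

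## 5 Exceptional Noise Scales

Neither hypothesis in the last sentence of Theorem 8 can be dropped. For special noise this is known (Zhang and Hyvärinen, 2009; Peters et al., 2014). Take independent standard gamma variables $G_1,G_2$, and set $X_1=\log G_1$ and $X_2=-X_1+\log G_2$. Then

$$
X_1=-\log(1+e^{X_2})+\log(G_1+G_2),
$$

and $G_1+G_2$ is independent of $X_2$.

With interactions there are exceptions even for Gaussian noise, and they cannot be detected one edge at a time.

**Theorem 13.** *For every $d\ge3$, there is an ANM on $(Z,X_1,\dots,X_d)$ with Gaussian noise and real analytic mechanisms whose only valid orders are*

$$
(Z,X_1,X_2,\dots,X_d)\qquad\text{and}\qquad(Z,X_d,X_{d-1},\dots,X_1).
$$

*Its class $\mathcal D(P)$ consists of the two corresponding complete DAGs.*

These two orders are not the linear extensions of any partial order. The two DAGs are Markov equivalent, but all $\binom d2$ edges among the $X_k$ must be reversed at once to pass between them. Thus the ordering characterization for additive Gaussian models is false for general Gaussian ANMs unless the scales or the mechanisms are restricted.

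## 6 Discussion

In a regular ANM, all ambiguity comes from linear recombination of Gaussian noise terms, however complicated the mechanisms are. This ambiguity is encoded by one partial order. At the remaining scales, Theorem 7 still determines the valid orders if no noise is special, but Theorem 13 shows that their structure can be very different.

Our results have three limitations. We do not describe the class when the noise is special and the scales are also exceptional. Assumption 1 excludes noise such as the uniform and Laplace laws, which the linear theory covers. Finally, the results concern the population. Algorithm 1 is consistent whenever its individual tests are, but finite-sample rates would require a quantitative version of Theorem 7.

## Appendix A. Reversible Pairs

The first lemma is a form of the classification of Zhang and Hyvärinen (2009). We prove it because we need it for continuous mechanisms, without their nondegeneracy condition, and with control of the rates. In this appendix, the terms of Definition 1 also refer to unnormalized log-densities.

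**Lemma 14.** *Let $N\in C^3(\mathbb R)$. Let $\xi,\eta,M,f,g$ be continuous on $\mathbb R$, with $f$ nonconstant. Suppose that*

$$
K(x,y):=\xi(x)+N(y-f(x))=\eta(y)+M(x-g(y)) \tag{3}
$$

*on $\mathbb R^2$, and that $e^K$ is integrable. Then $N$ is quadratic or special. If $N$ is special with parameter $\lambda$, the following hold.*

*(a) If $f$ is not affine, then $|\lambda|$ is determined by $f$.*

*(b) If $f$ is affine with slope $a$, then $N$ and $M$ are log-gamma, and $M$ has parameter $\mu=-\lambda a$. Moreover, $\xi(x)=\mathrm{const}+(b'+ab)x-c\,e^{\mu x}$ with $c>0$, where $b$ and $b'$ are the linear coefficients of $N$ and $M$.*

**Proof.** By Tonelli's theorem, $e^\xi,e^\eta,e^N,e^M$ are integrable. Hence none of $\xi,\eta,N,M$ is convex.

*Step 1: smoothness.* For $\varphi\in C_c^\infty$, the function $M_\varphi(v)=\int\varphi(x)M(x-v)\,dx$ is smooth, and

$$
\eta(y)\int\varphi+M_\varphi(g(y))=\int\varphi(x)K(x,y)\,dx
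$$

is $C^3$ in $y$. Since $M$ is not affine, for each $v$ there is $\psi\in C_c^\infty$ with $\int\psi''(x)M(x-v)\,dx\ne0$. Then $\varphi=\psi'$ has integral zero and $M_\varphi'(v)\ne0$. By continuity of $g$ and the inverse function theorem, $g\in C^3$. Taking $\int\varphi=1$ then gives $\eta\in C^3$.

If $g$ were constant, $e^K$ would factorize. Then $N(y-f(x))$ would not depend on $x$, so $N$ would be periodic, contradicting integrability. Hence $g'(y_0)\ne0$ for some $y_0$. Since $y\mapsto M(x-g(y))$ is $C^3$ for every $x$, we get $M\in C^3$. The hypotheses are now symmetric in the two sides of (3), so $f,\xi\in C^3$ as well.

Put $n=N''$, $m=M''$, $s=y-f(x)$ and $t=x-g(y)$. Applying $\partial_x\partial_y$ to (3) gives

$$
n(s)f'(x)=m(t)g'(y). \tag{4}
$$

*Step 2: if $n(s_0)\ne0$, there is $x$ with $f'(x)\ne0$ and $f'(x)g'(s_0+f(x))\ne1$.* Suppose not. The nonempty open set $\{f'\ne0\}$ is then also closed, so it equals $\mathbb R$. Hence $x-g(s_0+f(x))$ is a constant $t_0$, and (4) gives $n(s_0)f'(x)^2=m(t_0)$. So $f'$ is a constant $a$, and $g'\equiv1/a$.

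Both $s$ and $t$ are then invariant under $(x,y)\mapsto(x+\delta,y+a\delta)$. By (3), $\xi(x+\delta)-\xi(x)$ does not depend on $x$. Thus $\xi$ is affine, a contradiction.

*Step 3: an equation for $n$.* Let $n(s_0)\ne0$ and choose $x$ as in Step 2. Near $(x,s_0+f(x))$, both sides of (4) are nonzero and $(s,t)$ are $C^3$ local coordinates. With $\alpha=\log|n|$ and $\beta=\log|m|$, we have

$$
\alpha(s)-\beta(t)=\log|g'(y)|-\log|f'(x)|. \tag{5}
$$

The right side is $C^2$, so $\alpha$ and $\beta$ are locally $C^2$. Applying $\partial_x\partial_y$ to (5) and dividing by (4) gives

$$
\alpha''(s)/n(s)=\beta''(t)/m(t).
$$

Hence $\alpha''/n$ is constant on each component of $\{n\ne0\}$. At a finite endpoint of a component, $\alpha$ would tend to $-\infty$ with $\alpha''$ bounded, which is impossible. So $n$ never vanishes, and $n<0$ because $N$ is not convex. By symmetry, $m<0$.

By (4), $f'$ and $g'$ never vanish. Thus (5) holds everywhere, and for one constant $\kappa$,

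$$
\alpha''=-\kappa e^\alpha,\qquad\beta''=-\kappa e^\beta.
$$

*Step 4: the solutions.* Suppose $\kappa<0$. Then $\alpha$ is strictly convex and tends to $+\infty$ in one direction. The first integral $\alpha'^2/2=|\kappa|e^\alpha+\mathrm{const}$ forces blow-up at a finite point, so this case does not occur.

Suppose $\kappa=0$. Then $\alpha$ and $\beta$ are affine, with slopes $\lambda$ and $\mu$, and separating variables in (5) gives

$$
f'(x)=Ce^{\mu x+\lambda f(x)},\qquad C\ne0. \tag{6}
$$

If $\lambda=0$, then $N$ is quadratic. Otherwise $(e^{-\lambda f})'=-\lambda Ce^{\mu x}$, and positivity of $e^{-\lambda f}$ forces $\mu\ne0$. So $N$ and $M$ are log-gamma, and $e^{-\lambda f}$ is an affine function of $e^{\mu x}$.

Suppose $\kappa>0$. The general solution is $e^{\alpha(s)}=\frac{\lambda^2}{2\kappa}\cosh^{-2}\{\lambda(s-s_0)/2\}$, and likewise for $\beta$ with parameters $\mu,t_0$. So $N$ is log-beta-prime, and (4) becomes

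$$
|f'(x)|^{-1/2}\cosh\frac{\lambda(y-f(x)-s_0)}2=C\,|g'(y)|^{-1/2}\cosh\frac{\mu(x-g(y)-t_0)}2. \tag{7}
$$

For fixed $y$, the right side lies in the span of $e^{\pm\mu x/2}$. Using two values of $y$, we see that both functions $|f'|^{-1/2}e^{\pm\lambda f/2}$ lie in this span. Their ratio is therefore a Möbius function of $e^{\mu x}$.

*Step 5: the rates.* In both special cases, $e^{-\lambda f(x)}=R(e^{\mu x})$ for a nonconstant Möbius function $R$. If $f$ is not affine, then $R$ has a zero or a pole in $\mathbb C\setminus\{0\}$. The meromorphic continuation of $f'$ then has poles, all with residue $\pm1/\lambda$. This proves (a).

Now let $f$ be affine with slope $a$. If $\kappa>0$, the two sides of (7) have the same minimizer in $x$. So $x-g(s_0+f(x))\equiv t_0$, contradicting Step 2. Hence $\kappa=0$, and (6) gives $\mu=-\lambda a$. Solving (3) for $\xi$ at a fixed $y$ gives the stated form, and $c>0$ because $\xi$ is not convex. $\square$

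The second lemma lets one of the two conditionals have a varying variance.

**Lemma 15.** *Let $N$ and $f$ be continuous, with $e^N$ integrable and $f$ nonconstant. Suppose that*

$$
\xi(x)+N(y-f(x))=-\tfrac12\tau(y)x^2+b(y)x+\eta(y) \tag{8}
$$

*on $\mathbb R^2$, for some functions $\xi,\eta,b$ and a bounded function $\tau$. Then $N$ is quadratic.*

**Proof.** Let $I$ be the range of $f$, a nondegenerate interval, and let $E=\mathrm{span}\{1,\tau,b\}$. By (8), $E$ is also the span of $1$ and the continuous functions $N(\cdot-v)-N(\cdot-v')$ with $v,v'\in I$.

Differentiate in $v$, in the sense of distributions, at an interior point $v_0$ of $I$. Finite-dimensional subspaces are closed, so $N^{(r)}(\cdot-v_0)\in E$ for all $r\ge1$. In particular, $N$ is smooth.

Together with $1$, these derivatives span a subspace $E_1\subseteq E$ that is invariant under differentiation. It is thus the solution space of a linear differential equation with constant coefficients, and is invariant under translation. So $E_1$ contains $N'(\cdot-v)$ for all $v$, and integrating in $v$ shows that $E_1=E$.

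This differential equation has order at most three, and zero is a characteristic root. Its solution space contains a bounded nonconstant function only if it is $\mathrm{span}\{1,\cos\omega y,\sin\omega y\}$ for some $\omega\neq0$. In that case $N'$ would be periodic, and $e^N$ would not be integrable. Hence $\tau$ is constant.

Since $N'\in E$ is not constant, $E$ is now $\mathrm{span}\{1,y\}$ or $\mathrm{span}\{1,e^{\lambda y}\}$ with $\lambda\neq0$. Differentiating (8) in $y$ shows that $N'(y-f(x))$ is affine in $x$. In the exponential case, $e^{-\lambda f}$ would then be affine and positive on $\mathbb R$, hence constant. This is excluded, so $N'$ is affine. $\square$

## Appendix B. Proofs

### B.1 Proofs of Lemma 4 and Proposition 5

We write $u\cdot F=\sum_ju_jF_j$. If $j$ is the last index with $u_j\ne0$, then $u\cdot F$ equals $u_jx_j$ plus a function of earlier coordinates. Hence:

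$(\ast)$ *The last nonzero coordinate of any nonzero $u\in U(A)$ belongs to $A$.*

This holds for any topological order of $\mathcal G_0$. It implies that the restriction $U(A)\to\mathbb R^{A\cap\Gamma}$ is injective, so $\dim U(A)\le|A\cap\Gamma|$.

**Proof of Lemma 4.** If $A$ is ancestral, then $e_j\in U(A)$ for all $j\in A\cap\Gamma$, so $A$ is closed. Now let $A$ and $B$ be closed. We have $U(A\cap B)=U(A)\cap U(B)$ and $U(A\cup B)\supseteq U(A)+U(B)$. Therefore

$$
\dim U(A\cup B)+\dim U(A\cap B)\ge|A\cap\Gamma|+|B\cap\Gamma|,
$$

and both dimensions attain their upper bounds. The condition on parents also passes to unions and intersections, so $A\cup B$ and $A\cap B$ are closed.

It follows that $\{i:i\preceq j\}$ is the smallest closed set containing $j$, and that the closed sets are exactly the unions of such sets. The relation is reflexive and transitive by definition. It is antisymmetric because each set $[j]$ is closed. $\square$

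**Proof of Proposition 5.** Let $W(A)$ be the set of all $u\in\mathbb R^p$ such that $u\cdot F$ depends only on $x_A$. Equivalently, $u^\top J(x')$ is supported on $A$ for every $x'$. For each $x$, the space $W(A)$ is therefore contained in the $|A|$-dimensional span of the rows of $J(x)^{-1}$ indexed by $A$.

The space $W(A)$ is invariant under $\mathcal E$ exactly when it is the direct sum of $U(A)$ and those lines $\mathbb Re_l$, $l\notin\Gamma$, that it contains. Hence $A$ is closed if and only if $W(A)$ has dimension $|A|$ and is invariant under $\mathcal E$.

This holds if and only if, for all $x$ and all $E\in\mathcal E$, the rows of $J(x)^{-1}E$ indexed by $A$ lie in $W(A)$. That is, $[J(x)^{-1}EJ(x')]_{ji}=0$ for all $x,x',E$ whenever $j\in A$ and $i\notin A$. So the two relations have the same down-sets, and hence coincide. $\square$

### B.2 Proof of Theorem 7

Write $x=x_k$, and let $w$ denote the other coordinates in $A$. All factors of $q$ are bounded, so $q(x,w)\le Cq_k(x\mid w)$. By the generalized dominated convergence theorem, $w\mapsto q(\cdot,w)$ is continuous in $L^1$. Hence the conditional density of $X_k$ given $w$ is jointly continuous, and its unique median $g(w)$ is continuous.

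The node $k$ is removable if and only if the conditional law centered at its median is the same for almost all $w$, and hence for all $w$. Equivalently,

$$
\log q(x,w)=\eta(w)+M(x-g(w))\quad\text{for all }x,w, \tag{9}
$$

with $\eta$ and $M$ continuous and $e^M$ a density.

*Sufficiency.* In case 1, the conditional density is $q_k$, which is a location family. In case 2, it is Gaussian with constant variance $1/\tau$.

*The marginal.* In case 1, we delete the factor $q_k$. In case 2, we use the Kalman filter. For a child $j$, the law of $X_k$ given the other variables preceding $j$ is $N(\hat x_j,1/\tau_j)$, where

$$
\tau_j=\frac1{s_k^2}+\sum_l\frac{a_l^2}{s_l^2},\qquad
\hat x_j=\frac1{\tau_j}\Big(\frac{h_k}{s_k^2}+\sum_l\frac{a_l(x_l-r_l)}{s_l^2}\Big).
$$

The sums run over the children $l<j$ of $k$. The marginal is therefore obtained by deleting $q_k$ and making the replacements

$$
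h_j\leftarrow r_j+a_j\hat x_j,\qquad s_j^2\leftarrow s_j^2+a_j^2/\tau_j \tag{10}
$$

for each child $j$. This is a triangular model.

*Necessity.* Assume (9). If $k$ has no children, its conditional density is $q_k$. So either $k\notin\Gamma$ or $s_k$ is constant, as required.

Otherwise, let $c$ be the last child, and put $L_j=\sum_{l\in A,\,l\le j}\log q_l$. Write $y=x_c$, and fix the remaining coordinates at any value $z$ for which $q_c$ varies with $x$. The factors after $c$ do not involve $x$, so (9) gives

$$
L_c(x,y,z)=\tilde\eta(y)+M(x-g(y,z)). \tag{11}
$$

The function $e^{L_c}\le Cq_kq_c$ is integrable in $(x,y)$. Also, $g(\cdot,z)$ is not constant, since otherwise $e^{L_c}$ would factorize and $q_c$ would not vary with $x$.

If $c\notin\Gamma$, Lemma 14 shows that its noise is special, which is excluded. So $c\in\Gamma$, and $L_c$ is quadratic in $y$ with bounded leading coefficient $-1/(2s_c^2)$. Lemma 15, with $x$ and $y$ exchanged, shows that $M$ is quadratic. Put $\tau=-M''>0$.

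We now show by backward induction that, for every $j\ge k$ in $A$,

$$
L_j\text{ is quadratic in }x,\qquad\text{and}\qquad0<-\partial_x^2L_j\le\tau. \tag{12}
$$

The lower bound is automatic, because $e^{L_j}\le Cq_k$ is integrable in $x$. For the last element of $A$, (12) follows from (9). Suppose it holds for some $j>k$, and let $j^-$ be the preceding element of $A$. If $j$ is not a child of $k$, then $L_j-L_{j^-}$ does not involve $x$, so (12) holds for $j^-$.

Suppose $j$ is a child, and now write $y=x_j$. If $j\notin\Gamma$, fix the other coordinates so that $h_j$ varies with $x$. Lemma 15, applied to (12), shows that $\varepsilon_j$ is Gaussian, a contradiction. Hence $j\in\Gamma$ and

$$
L_j=L_{j^-}-\log s_j-\frac{(y-h_j)^2}{2s_j^2}+\mathrm{const}.
$$

Every second difference of $L_j$ in $x$ is a polynomial in $y$. By (12) it is bounded, so it does not depend on $y$. Thus the coefficients $1/s_j^2$ and $h_j/s_j^2$ are affine in $x$.

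A positive affine function is constant. So $s_j$ does not depend on $x$, and $h_j=a_jx+r_j$. Consequently, $L_{j^-}$ is quadratic in $x$, with

$$
-\partial_x^2L_{j^-}=-\partial_x^2L_j-a_j^2/s_j^2\le\tau.
$$

This completes the induction. At $j=k$, it shows that $\log q_k$ is quadratic, so $k\in\Gamma$. Summing the last identity over the children gives (2). $\square$

### B.3 Proof of Theorem 8

*Step 1: the marginal on a closed set.* Let $A$ be closed. The restriction $U(A)\to\mathbb R^{A\cap\Gamma}$ is bijective. For $j\in A\cap\Gamma$, let $u^j$ be the preimage of $e_j$, and put $H_j=u^j\cdot F$. By $(\ast)$, the last nonzero coordinate of $u^j$ is $j$. Hence $H_j$ is $x_j$ minus a continuous function of $x_{A\cap[j-1]}$. The vector $H=(H_j)_{j\in A\cap\Gamma}$ does not depend on $\sigma$.

By this triangular form, $X_A$ is a function of $H(X_A)$ and $\{\varepsilon_j:j\in A\setminus\Gamma\}$. The vector $H(X_A)$ is Gaussian, is independent of the non-Gaussian noise, and has covariance

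$$
\Sigma_A=\Big(\sum_{l\in\Gamma}\sigma_l^2u^i_lu^j_l\Big)_{i,j}.
$$

Write $\Sigma_A^{-1}=T^\top\mathrm{diag}(s_j^{-2})\,T$, with $T$ unit lower triangular. Then $X_A$ follows a triangular model with constant $s_j$, in which $x_j-h_j=(TH)_j$ for $j\in\Gamma$, and $h_j=f_j$ for $j\notin\Gamma$.

By Lemma 4, $k$ is maximal in $A$ if and only if $A\setminus k$ is closed.

*Step 2: maximal nodes are removable, at every scale.* Let $A\setminus k$ be closed. If $k\notin\Gamma$, then $\mathrm{pa}(k)\subseteq A\setminus k$. Step 1, applied to $A\setminus k$, shows that $F_k(X)$ is independent of $X_{A\setminus k}$.

If $k\in\Gamma$, subtract from $u^k$ its orthogonal projection onto $U(A\setminus k)$, for the inner product $\sum_l\sigma_l^2u_lu_l'$. Call the result $u$. Then $u\cdot F(X)$ equals $X_k$ minus a function of $X_{A\setminus k}$. It is uncorrelated with $u'\cdot F(X)$ for every $u'\in U(A\setminus k)$, and these variables are jointly Gaussian and independent of the non-Gaussian noise. By Step 1, $u\cdot F(X)$ is independent of $X_{A\setminus k}$.

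For the converse, suppose $k$ is removable from $A$. We show that either $A\setminus k$ is closed, or $\sigma$ is a zero of one of finitely many nonzero polynomials that can be listed in advance. Children refer to the triangular model of Step 1.

*Step 3: $k$ has no children, or its last child does not have special noise.* Theorem 7 applies. In both of its cases, $k$ is not a parent of any $j\in A\setminus\Gamma$. In case 1, $TH$ does not depend on $x_k$. So $U(A\setminus k)=U(A)$, and $A\setminus k$ is closed.

In case 2, $TH$ is affine in $x_k$, and hence so is $H$. Let $v(w)$ be the slope of $H$ in $x_k$, where $w=x_{A\setminus k}$. The function $v$ is continuous, does not depend on $\sigma$, and has $v_k=1$. Equation (2) reads

$$
v(w)^\top\Sigma_A^{-1}v(w)=\tau\quad\text{for all }w. \tag{13}
$$

If $v$ is constant, the vectors $u^j-v_ju^k$, for $j\in(A\cap\Gamma)\setminus k$, are linearly independent elements of $U(A\setminus k)$. Then $A\setminus k$ is closed.

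If $v$ is not constant, continuity gives points $w,w'$ with $v_j(w)^2\ne v_j(w')^2$ for some $j$. Fix such points, depending only on $(A,k)$. By (13), $\sigma$ is a zero of the polynomial

$$
v(w)^\top\mathrm{adj}(\Sigma_A)\,v(w)-v(w')^\top\mathrm{adj}(\Sigma_A)\,v(w').
$$

On setting $\sigma_l=0$ for $l\notin A$, the matrix $\Sigma_A$ becomes diagonal, and this polynomial becomes

$$
\sum_{j\in A\cap\Gamma}\{v_j(w)^2-v_j(w')^2\}\prod_{l\in(A\cap\Gamma)\setminus j}\sigma_l^2.
$$

So it is not identically zero.

For tame mechanisms, $v$ must be constant. Indeed, $v$ is bounded by (13), and each $H_j$ is tame. Let $R$ be its polynomial part, and fix $w$. In the identity

$$
H_j(x_k,w)-H_j(x_k,0)=\{v_j(w)-v_j(0)\}x_k+\mathrm{const},
$$

the uniformly continuous part and the functions of single coordinates contribute a bounded function of $x_k$. Hence $v_j(w)-v_j(0)$ is the coefficient of $x_k$ in $R(x_k,w)-R(x_k,0)$. It is thus a bounded polynomial in $w$ that vanishes at $0$, so it vanishes identically.

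*Step 4: the last child $c$ has special noise.* For each special $\varepsilon_j$, let $\lambda_j$ be its rate. The derivation of (11) did not use the type of noise at $c$. So Lemma 14 applies at every $z$ for which $f_c(\cdot,z)$ is nonconstant in $x_k$, always with the same $M$. There are two possibilities.

(i) The function $f_c(\cdot,z)$ is not affine for some $z$. Fix this $z$, independently of $\sigma$. By Lemma 14(a), $\lambda_c/\sigma_c$ is determined by $f_c(\cdot,z)$. So $\sigma_c$ takes one prescribed value.

(ii) The function $f_c(\cdot,z)$ is affine for all $z$. Its slope is continuous in $z$, and by Lemma 14(b) it takes only one nonzero value. It is therefore a constant $a_{ck}\ne0$, and $M$ is log-gamma with rate $|\mu|=|a_{ck}|\lambda_c/\sigma_c$. Moreover, for every $z$,

$$
L_{c^-}(x_k,z)=b''x_k-C(z)e^{\mu x_k}+\mathrm{const}(z),
$$

where $C(z)>0$ and $b''$ does not depend on $z$. These conditional densities are translates of each other. Hence $k$ is removable from $A'=A\cap[c-1]$, with a log-gamma residual of rate $|\mu|$.

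We continue in case (ii). If $k$ has no child in $A'$, then $q_k$ is log-gamma, so

$$
\lambda_k/\sigma_k=|a_{ck}|\lambda_c/\sigma_c.
$$

Otherwise, let $c'$ be its last child in $A'$. The noise of $c'$ is special, since Theorem 7 would otherwise make the residual Gaussian. Applying the same two possibilities to $A'$, we find that either $\sigma_{c'}$ takes one prescribed value, or

$$
|a_{c'k}|\lambda_{c'}/\sigma_{c'}=|a_{ck}|\lambda_c/\sigma_c.
$$

In all cases, $\sigma$ lies on one of finitely many hyperplanes determined by the mechanisms and the laws of the $\varepsilon_j$.

*Step 5: conclusion.* Let $\Delta$ be the product of the polynomials from Step 3 and the equations of the hyperplanes from Step 4, over all pairs $(A,k)$. This proves (a). For tame mechanisms without special noise, no factor is needed.

An order is a linear extension if and only if all its initial segments are closed. Starting from $V$ and deleting the last node repeatedly, we obtain (b) from (a). The residuals constructed in Step 2 are unique up to additive constants, which proves (c). $\square$

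### B.4 Proofs of Corollaries 9–11

We first record a fact about DAGs. Suppose an edge $i\to j$ is the only directed path from $i$ to $j$. Then the proper ancestors of $j$ other than $i$ form an ancestral set, which contains $\mathrm{pa}(i)$. So some topological order has $i$ immediately before $j$.

**Proof of Corollary 9.** Suppose an edge satisfies conditions 1–3. Take a topological order with $i$ immediately before $j$, and let $B$ be the set of predecessors of $i$. The function $F_j+aF_i$ depends only on $x_{B\cup j}$, so $B\cup j$ is closed. Exchanging $i$ and $j$ therefore gives a valid order, whose DAG does not contain $i\to j$.

Conversely, suppose some valid order is not topological for $\mathcal G_0$. The linear extensions of a partial order are connected by exchanges of consecutive elements. So there is a topological order of $\mathcal G_0$, with some $i$ immediately before some $j$, in which exchanging $i$ and $j$ gives a valid order that is not topological. Then $i\to j$ is an edge, and condition 1 holds.

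Let $B$ be the set of predecessors of $i$. The set $B\cup j$ is closed and does not contain $\mathrm{pa}(j)$, so $j\in\Gamma$. By $(\ast)$, applied to this order, $U(B\cup j)$ contains a vector $u$ whose last nonzero coordinate is $u_j=1$. Setting $u_i=0$ if $i\notin\Gamma$, we see that $f_j(x)-u_ix_i$ does not depend on $x_i$. Since $f_j$ does depend on $x_i$, we have $u_i\ne0$. So $i\in\Gamma$, and conditions 2 and 3 hold. $\square$

**Proof of Corollary 10.** Every topological order of a member of $\mathcal D(P)$ extends $\preceq$, which gives necessity.

For sufficiency, follow Chickering's sequence from $\mathcal G_0$ to the given DAG. Suppose the current graph is in $\mathcal D(P)$, and the next step reverses the covered edge $i\to j$. This is an edge of $\mathcal G_0$ that the given DAG reverses, so $i$ and $j$ are incomparable. A covered edge is the only directed path between its endpoints, so they are consecutive in some topological order of the current graph. Exchanging them gives a valid order $\pi$, which is topological for the next graph $\mathcal G'$.

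Since $P$ is Markov to $\mathcal G'$, we have $\mathcal G^\pi\subseteq\mathcal G'$. Since $P$ is faithful to $\mathcal G'$, it is not Markov to a proper subgraph. Hence $\mathcal G'=\mathcal G^\pi\in\mathcal D(P)$. $\square$

**Proof of Corollary 11.** Let $q$ be the density of $P$. In a valid order where $i$ has predecessor set $A$, fixing $X_i=x_i$ gives the other variables the density $q(x)/q(x_i\mid x_A)$, with continuous versions used throughout.

By Theorem 8, $A^-\subseteq A\subseteq A^+$. Both extremes occur, because $A^\pm$ and $A^\pm\cup i$ are down-sets. So all these densities agree if and only if $q(x_i\mid x_{A^+})=q(x_i\mid x_{A^-})$. $\square$

### B.5 Proof of Theorem 12

By Theorem 8(a), every set tested by the algorithm is closed, and its removable nodes are its maximal elements. The first stage therefore produces a linear extension. It needs at most $|A|-1$ tests on each set $A$, because the last candidate must be removable if all the others fail.

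In the second stage, $A_r$ stays closed and contains $\pi_r$, so no node below $\pi_r$ is deleted. Suppose that, when $\pi_l$ is examined, all later nodes still in $A_r$ are $\preceq\pi_r$. If $\pi_l\not\preceq\pi_r$, then $\pi_l$ is below none of them. It is therefore maximal and is deleted. By induction, the final set is $A_r=\{i:i\preceq\pi_r\}$. Each stage uses at most $p(p-1)/2$ tests.

For the lower bound, consider all DAGs whose edges go from the first $\lfloor p/2\rfloor$ nodes to the others, with linear mechanisms and Student noise. These models are regular, and their closed sets are their ancestral sets. They give $2^{\lfloor p^2/4\rfloor}$ different partial orders. $\square$

### B.6 Proof of Theorem 13

*Construction.* Let $Z,\varepsilon_1,\dots,\varepsilon_d$ be independent standard Gaussian variables. Put $\rho=(1+\cos Z)/4\in[0,\tfrac12]$, and let $t=t(\rho)$ be the smaller root of

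$$
t^2\sum_{l=0}^{d-2}\rho^{2l}-2\rho^{d-1}t+\rho^2=\tfrac14. \tag{14}
$$

The discriminant is positive on $[0,\frac12]$, so $t$ is analytic there. Also, $t(0)=-\frac12$ and $t(\frac12)=0$. Define $X_k=\sin Z+Y_k$, where

$$
\begin{aligned}
Y_1&=\varepsilon_1,\qquad Y_k=\varepsilon_k-\rho\,\varepsilon_{k-1}\quad(2\le k\le d-1),\\
Y_d&=t\sum_{l=1}^{d-1}\rho^{l-1}\varepsilon_l-\rho\,\varepsilon_{d-1}+\tfrac{\sqrt3}{2}\,\varepsilon_d.
\end{aligned}
$$

For $k<d$, we have $\varepsilon_k=\sum_{l\le k}\rho^{k-l}(X_l-\sin Z)$. Substituting this gives a Gaussian ANM with analytic mechanisms, in the order $(Z,X_1,\dots,X_d)$.

At $\rho=\frac12$, the coefficient of $X_l$ in the equation for $X_k$ is $-2^{l-k}\neq0$ for all $l<k$. For $k\ge2$, the coefficient of $X_{k-1}$ vanishes at $\rho=0$, so it varies with $Z$. The mechanism of $X_1$ is $\sin Z$. Hence the DAG is complete.

*The reversed order.* By (14), the conditional covariance $\Sigma(Z)$ of $X$ given $Z$ has diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$. Its entries above the diagonal are $\Sigma_{k,k+1}=-\rho$ and $\Sigma_{1d}=t$, and zero otherwise. This matrix and the conditional mean are both invariant under $k\mapsto d+1-k$. So the reversed order is valid, and its DAG is also complete.

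*$Z$ comes first in every valid order.* Suppose $Z$ is removable from $\{Z\}\cup B$ for a nonempty $B\subseteq[d]$. The conditional log-density of $Z$ given $x_B$ is $-z^2/2$ plus a $2\pi$-periodic function. A nonzero translation adds a linear term and destroys this form. So the conditional law does not depend on $x_B$, and $Z$ is independent of $X_B$. This contradicts $\mathbb E[X_k\mid Z]=\sin Z$.

*No other order is valid.* In a valid order, the conditional variance of each node given its predecessors is constant. Since $1+\rho^2$ is not constant, the node after $Z$ is $X_1$ or $X_d$. By symmetry, assume it is $X_1$.

Suppose the order begins $Z,X_1,\dots,X_k,X_l$ with $l>k+1$. If $l<d$, the conditional variance of $X_l$ is $1+\rho^2$. If $l=d$, it is

$$
1-t^2\big[(\Sigma_{[k],[k]})^{-1}\big]_{11},
$$

which equals $\frac34$ at $\rho=0$ and $1$ at $\rho=\frac12$. Both are continuous and nonconstant in $Z$, a contradiction. Hence $l=k+1$ at every step. $\square$
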